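\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ds}{\textup{ds}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\title{Error Bounds for Generalized Group Sparsity by Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalties that mix an $\ell_1$-norm with group norms yield estimators that are sparse at two levels. Zhang (2020) gave a single $L_2$ error bound for this family, with arbitrary group sizes, weights and exponents. We give an elementary one-page proof of that theorem with its stated constants. Projecting the noise onto the column space of each group reduces every penalty in the family to the same bound on a Euclidean length. No dual norm, Gaussian comparison theorem or concentration theorem for Lipschitz functions is needed. The proof also allows a smaller penalty level.
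\end{abstract}

\section{Introduction}
Regression coefficients often come in known groups, with few groups active and few coefficients active within each. The LASSO \cite{tib} exploits sparsity of the coefficients, the group LASSO \cite{yl} sparsity of the groups, and the sparse-group LASSO \cite{sfht} both.

Zhang \cite{zhang} allows each group its own $\ell_{\alpha_g}$-norm. The main result there, Theorem 3, gives an explicit penalty level and error bound. Its proof follows the scheme of Negahban et al.\ \cite{nrwy}, in which one bounds the dual norm of $X^\top\varepsilon$. Five lemmas construct an implicitly defined $\epsilon q$-norm, compare it with other norms, decompose it, and use it to express the dual of the penalty. The Sudakov--Fernique inequality then controls the mean of each block of the dual norm, and Gaussian concentration controls its deviation. Both tools require Gaussian noise.

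Our ingredients come from earlier work. Huang and Zhang \cite{hz}, the closest in method, measure the noise by its projection onto each group for the ordinary group LASSO. Hsu, Kakade and Zhang \cite{hkz} bound the length of a sub-Gaussian vector by averaging its moment generating function over an auxiliary Gaussian vector. We use their device, and the resulting inequality also appears in \cite[Theorem 3]{lpc}. The deterministic step is the usual basic inequality \cite{brt,nrwy}, as in \cite{zhang}. More recently, Cai et al.\ \cite{czz} obtained optimal rates for the sparse-group LASSO under different hypotheses, and Yu and Jin \cite{yj} treated general within-group penalties under a dual-norm condition on the noise. We know of no other proof of the theorem of \cite{zhang}.

Our contribution consists of two observations. First, the normalization of the design in \cite{zhang} is expressed in the penalty's own norm. After projection, the Cauchy--Schwarz inequality therefore produces the penalty itself, whatever the exponents are. Second, the complicated factor in the penalty level of \cite{zhang} is at least $\sqrt{p_g}$ for every group of size $p_g\ge2$, so projection loses nothing against the stated result. The whole proof consists of Lemmas \ref{lem:sparse}--\ref{lem:level} and Theorems \ref{thm:noise}--\ref{thm:main}. Two further propositions, which it does not use, deal with other readings of the hypotheses. All proofs are in the Supplement.

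\section{Preliminary}
\paragraph{Notation.}
The indices $1,\dots,p$ are split into groups $(1),\dots,(G)$ of sizes $p_1,\dots,p_G$. The corresponding blocks of a vector $\beta$ and a matrix $X$ are $\beta_{(g)}$ and $X_{(g)}$. The orthogonal projection onto the column space of $X_{(g)}$ is $\Pi_g$. We write $x\wedge y=\min(x,y)$, $x_+=\max(x,0)$ and
\[
t=\sqrt{6\log G},\qquad
\rho_g=\begin{cases}0,&p_g=1,\\ \sqrt{p_g},&p_g\ge2.\end{cases}
\]

\paragraph{Generalized double sparse model.}
We observe $y=X\beta^*+\varepsilon\in\R^n$, where $\beta^*$ has at most $s$ nonzero entries and at most $s_G$ nonzero blocks. The design is fixed; a random design independent of $\varepsilon$ is handled by conditioning. Given $\tau\in[0,1]$, $w_g>0$ and $\alpha_g\in[1,\infty]$, let $\hat\beta$ minimize
\begin{equation}\label{eq:est}
\|y-X\beta\|_2^2+\lambda\|\beta\|_\ds,\qquad
\|\beta\|_\ds=\tau\|\beta\|_1+(1-\tau)\sum_{g=1}^G w_g\|\beta_{(g)}\|_{\alpha_g}.
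\end{equation}

\section{Norm of double sparsity without its dual}
Put $\gamma_g=\tau+(1-\tau)w_g$ and $\epsilon_g=(1-\tau)w_g/\gamma_g$. The penalty splits over the groups as
\[
\|\beta\|_\ds=\sum_g\gamma_gN_g(\beta_{(g)}),\qquad
N_g(u)=(1-\epsilon_g)\|u\|_1+\epsilon_g\|u\|_{\alpha_g}.
\]
Sparsity enters through the constant
\[
\Psi=\tau\sqrt s+(1-\tau)\sqrt{s_G}\,\max_g\big[w_g\,p_g^{(1/\alpha_g-1/2)_+}\big].
\]

\begin{lemma}[Sparsity]\label{lem:sparse}
For every $h\in\R^p$, we have $\|h\|_\ds+\|\beta^*\|_\ds-\|\beta^*+h\|_\ds\le2\Psi\|h\|_2$.
\end{lemma}

For noise level $\sigma$, the penalty level in \cite[Theorem 3]{zhang} is
\[
\lambda_0=2\sigma\sqrt n\,\max_g\frac{a_gb_g+t}{\gamma_g},
\]
where, with $d_g=1-\epsilon_g+\epsilon_gp_g^{1/\alpha_g-1}$,
\[
a_g=\epsilon_gp_g^{(1/\alpha_g-1/2)_+}+(1-\epsilon_g)\sqrt{p_g},\qquad
b_g=\Big[p_g^{(1/2-1/\alpha_g)_+}\sqrt{p_g}\Big]\wedge\frac{\sqrt{2\log p_g}}{d_g}.
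\]
We have only cancelled $p_g^{1-1/\alpha_g}$ from the last fraction as it is written in \cite{zhang}.

\begin{lemma}[Penalty level]\label{lem:level}
For every group, $a_gb_g\ge\rho_g$. Hence
\[
\lambda_0\ \ge\ \lambda_1:=2\sigma\sqrt n\,\max_g\frac{\rho_g+t}{\gamma_g}.
\]
\end{lemma}

\section{Convergence rates for exact sparsity}
We state the hypotheses, then the bound on the noise, and then the main theorem.

\begin{assumption}\label{as:design}
For some $\kappa>0$, the design satisfies
\begin{align}
\|X_{(g)}u\|_2&\le\sqrt n\,N_g(u)&&\text{for all $g$ and all }u\in\R^{p_g},\label{eq:norm}\\
\|Xv\|_2&\ge\kappa\|v\|_2&&\text{for all }v\in\R^p.\label{eq:re}
\end{align}
\end{assumption}

\begin{remark}
Condition \eqref{eq:norm} follows from the column normalization of \cite{zhang}. Condition \eqref{eq:re} is the eigenvalue hypothesis of \cite[Theorem 3]{zhang}, which takes
\begin{equation}\label{eq:kappa}
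\kappa=\frac{\sqrt n}{4}\lambda_{\min}(\Sigma^{1/2})-3\kappa_1\kappa_2
\end{equation}
for a covariance matrix $\Sigma$, with
\[
\kappa_1=\max_g\frac1{\gamma_g}\bigg[p_g^{(1/2-1/\alpha_g)_+}\sqrt{\Tr\Sigma_{(g)(g)}}\ \wedge\
\frac{3\sqrt{\log p_g\cdot\max_{i\in(g)}\Sigma_{ii}}}{d_g}\bigg],\qquad
\kappa_2=\sqrt G\max_g\gamma_ga_g.
\]
The requirement $n>144\kappa_1^2\kappa_2^2/\lambda_{\min}(\Sigma)$ made there says exactly that $\kappa>0$. Both there and here, \eqref{eq:re} forces $p\le n$.
\end{remark}

\begin{assumption}\label{as:noise}
For some $\sigma>0$, the noise satisfies at least one of the following conditions:
\begin{itemize}
\item[\textup{(A)}] $P(u^\top\varepsilon\ge\delta)\le2\exp(-n\delta^2/(2\sigma^2))$ for all unit vectors $u$ and all $\delta>0$;
\item[\textup{(B)}] $\E\exp(u^\top\varepsilon)\le\exp(\sigma^2\|u\|_2^2/2)$ for all $u\in\R^n$.
\end{itemize}
\end{assumption}

\begin{remark}
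Condition \textup{(A)} is the tail assumption printed in \cite{zhang}. Its factor $n$ excludes $\mathcal N(0,\sigma^2I_n)$ noise, which that paper means to cover. We therefore also treat the usual sub-Gaussian condition \textup{(B)}. It includes this Gaussian noise, and independent centered errors bounded by $\sigma$.
\end{remark}

\begin{theorem}\label{thm:noise}
Under \eqref{eq:re} and Assumption \ref{as:noise}, with probability at least $1-2/G^2$,
\[
\|\Pi_g\varepsilon\|_2\le\sigma(\rho_g+t)\qquad\text{for all }g.
\]
\end{theorem}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions \ref{as:design} and \ref{as:noise} hold. With probability at least $1-2/G^2$, for every $\lambda\ge\lambda_1$, and in particular for every $\lambda\ge\lambda_0$,
\begin{equation}\label{eq:main}
\|\hat\beta-\beta^*\|_2^2\le
\frac{4\lambda^2\Big[\tau\sqrt s+(1-\tau)\sqrt{s_G}\,\max_g\big[w_gp_g^{(1/\alpha_g-1/2)_+}\big]\Big]^2}{\kappa^4}.
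\end{equation}
\end{theorem}

\begin{remark}
Taking $\lambda\ge\lambda_0$ and $\kappa$ from \eqref{eq:kappa} gives \cite[Theorem 3]{zhang}. The probability stated there subtracts a further exponential term, which is unnecessary because \eqref{eq:re} is a hypothesis.
\end{remark}

In the following cases we take $\lambda=\lambda_1$ and $w_g\equiv1$, and write $\kappa^2=\phi n$ and $\bar p=\max_gp_g$.

\paragraph{(1). $\bm{\tau=1}$:}
With singleton groups we obtain the LASSO bound $\|\hat\beta-\beta^*\|_2\le(4\sigma/\phi)\sqrt{6s\log p/n}$.

\paragraph{(2). $\bm{\tau=0,\ \alpha_g\ge2}$:}
The error is at most $(4\sigma/\phi)\sqrt{s_G/n}\,(\sqrt{\bar p}+t)$. For $\alpha_g\equiv\infty$ and $\bar p\ge2$, the level $\lambda_0$ would give $\bar p$ in place of $\sqrt{\bar p}$.

\paragraph{(3). $\bm{\tau\in(0,1),\ \alpha_g\ge2}$:}
The error is at most $(4\sigma/\phi)\big(\tau\sqrt s+(1-\tau)\sqrt{s_G}\big)(\sqrt{\bar p}+t)/\sqrt n$. This case includes the sparse-group LASSO.

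\medskip
There are two other ways to read the hypotheses of \cite{zhang}. The first is to delete the factor $n$ from (A) and assume nothing more. The theorem then keeps all its constants, except in one degenerate case where it is false.

\begin{proposition}\label{prop:tail}
Let Assumption \ref{as:design} hold, and suppose that $P(u^\top\varepsilon\ge\delta)\le2\exp(-\delta^2/(2\sigma^2))$ for all unit vectors $u$ and all $\delta>0$. If $s,s_G\ge1$ and $\lambda\ge\lambda_0$, then \eqref{eq:main} holds with probability at least $1-2/G^2$. For $s=s_G=0$ this conclusion can fail, however large $n$ is.
\end{proposition}

The second is to derive \eqref{eq:re} from a Gaussian design instead of assuming it. Lemma \ref{lem:level} reduces this to a standard fact about tall matrices.

\begin{proposition}\label{prop:design}
Let $X$ have independent $\mathcal N(0,\Sigma)$ rows. Suppose that $\max_gp_g\ge2$ and that $\kappa$ in \eqref{eq:kappa} is positive. Then \eqref{eq:re} holds with probability at least $1-2e^{-n/100}$.
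\end{proposition}

\begin{remark}
For such a design, the probability that \eqref{eq:norm} holds and \eqref{eq:main} fails is thus at most $2/G^2+2e^{-n/100}$. If all groups are singletons, then $\kappa_1=0$, so $\kappa>0$ for every nonsingular $\Sigma$, even when $p>n$. In that case \eqref{eq:re} can fail, contrary to \cite[Theorem 1]{zhang}, and it must remain a hypothesis.
\end{remark}

\section{Conclusion}
The error bound for generalized double sparsity follows from the triangle inequality, the Cauchy--Schwarz inequality and a tail bound for a Euclidean length. Projecting the noise makes the probabilistic step independent of $\tau$, $w_g$ and $\alpha_g$. This removes the theory of the dual norm and the Gaussian process tools, and it makes the proof valid for non-Gaussian noise.

\newpage
\section*{Supplement}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
For any seminorm $f$, the triangle inequality shows that $f(h)+f(\beta^*)-f(\beta^*+h)$ is at most $2f(h)$, and is zero if $f(\beta^*)=0$. Apply this to each term of the penalty. The left side of the lemma is then at most
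\[
2\tau\sum_{i:\,\beta_i^*\ne0}|h_i|+2(1-\tau)\sum_{g:\,\beta^*_{(g)}\ne0}w_g\|h_{(g)}\|_{\alpha_g}.
\]
Now use $\|h_{(g)}\|_{\alpha_g}\le p_g^{(1/\alpha_g-1/2)_+}\|h_{(g)}\|_2$ and apply Cauchy--Schwarz to each sum.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:level}]
Comparing terms gives $a_g\ge1$ and $a_g\ge d_g\sqrt{p_g}$. Since $2\log2>1$,
\begin{equation}\label{eq:ab}
a_gb_g\ge\big(a_g\sqrt{p_g}\big)\wedge\sqrt{2p_g\log p_g}\ge\rho_g.
\end{equation}
The inequality $\lambda_0\ge\lambda_1$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Scale so that $\sigma=1$. We may assume $G\ge2$, so that $t\ge2$ and $n\ge p\ge2$. Fix $g$ and put $m=p_g$. Let $\xi\in\R^m$ be the coordinates of $\Pi_g\varepsilon$ in an orthonormal basis of the column space of $X_{(g)}$. By the union bound, it suffices to show that
\[
q:=P(\|\xi\|_2>\rho_g+t)\le2e^{-t^2/2}=2/G^3.
\]

Assume (A). On this event some $|\xi_i|$ exceeds $(\rho_g+t)/\sqrt m$, so $q\le4m\,e^{-n(\rho_g+t)^2/(2m)}$. If $m=1$, this is at most $4e^{-t^2}\le2e^{-t^2/2}$. If $m\ge2$, it is at most $4m\,e^{-t\sqrt m}e^{-t^2/2}$ because $n\ge m$, and $e^{t\sqrt m}\ge t^2m/2\ge2m$.

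Assume (B). If $m=1$, Markov's inequality for $e^{\pm t\xi}$ gives the claim. If $m\ge2$, take $z\sim\mathcal N(0,I_m)$ independent of $\xi$. For $x>0$ and $\theta=x/(\sqrt m+x)$,
\[
\E e^{\theta\|\xi\|_2^2/2}=\E e^{\sqrt\theta\,z^\top\xi}\le\E e^{\theta\|z\|_2^2/2}
=(1-\theta)^{-m/2}=\Big(1+\frac{x}{\sqrt m}\Big)^{m/2}\le e^{x\sqrt m/2}.
\]
Markov's inequality gives
\begin{equation}\label{eq:chi}
P(\|\xi\|_2>\sqrt m+x)\le e^{x\sqrt m/2-x(\sqrt m+x)/2}=e^{-x^2/2},
\end{equation}
and we take $x=t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $h=\hat\beta-\beta^*$. By Cauchy--Schwarz and \eqref{eq:norm},
\begin{equation}\label{eq:proj}
2\varepsilon^\top Xh=2\sum_g(\Pi_g\varepsilon)^\top X_{(g)}h_{(g)}
\le2\sqrt n\sum_g\|\Pi_g\varepsilon\|_2\,N_g(h_{(g)}).
\end{equation}
On the event of Theorem \ref{thm:noise}, $\lambda\ge\lambda_1$ gives $2\sqrt n\|\Pi_g\varepsilon\|_2\le\lambda\gamma_g$. The right side of \eqref{eq:proj} is then at most $\lambda\|h\|_\ds$. Compare the objective \eqref{eq:est} at $\hat\beta$ and at $\beta^*$, and use \eqref{eq:re} and Lemma \ref{lem:sparse}:
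\[
\kappa^2\|h\|_2^2\le\|Xh\|_2^2\le2\varepsilon^\top Xh+\lambda\big(\|\beta^*\|_\ds-\|\beta^*+h\|_\ds\big)\le2\lambda\Psi\|h\|_2.
\]
Thus $\|h\|_2\le2\lambda\Psi/\kappa^2$, which is \eqref{eq:main}. By Lemma \ref{lem:level}, this covers every $\lambda\ge\lambda_0$.
\end{proof}

\bigskip
\noindent This completes the proof of the main theorem. The remaining proofs concern the other readings of its hypotheses.

\begin{proof}[Proof of Proposition \ref{prop:tail}]
We let the noise exceed its threshold and control the total excess, as Sun and Zhang \cite{sz} do for the LASSO. Take $\sigma=1$ and $G\ge2$, and put
\[
r_g=a_gb_g+t,\qquad D_g=(\|\Pi_g\varepsilon\|_2-r_g)_+,\qquad Y_g=1\wedge\Big(\frac{a_gD_g}{2r_g}\Big)^2.
\]
We claim that $\E Y_g\le2e^{-t^2/2}$. Drop the index $g$ and write $m=p_g$.

If $m=1$, then $a=1$, $r=t\ge2$ and $P(D>x)\le4e^{-t^2/2}e^{-x^2/2}$. Hence $\E D^2\le8e^{-t^2/2}$, and the claim follows from $Y\le D^2/16$.

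Let $m\ge2$. Take $V$ uniform on $[-1,1]$ and let $R$ be the length of a standard Gaussian vector in $\R^3$, with $V,R,\varepsilon$ independent. A coordinate of a uniform point on the unit sphere of $\R^3$ is uniform on $[-1,1]$ (Archimedes), so $VR\sim\mathcal N(0,1)$. Keeping two of the three Gaussian coordinates shows that $P(R\ge\delta)\ge e^{-\delta^2/2}$. Hence $P(|u^\top\varepsilon|\ge\delta)\le4P(R\|u\|_2\ge\delta)$ for all $u$ and all $\delta\ge0$. Integrating the tails gives
\[
\E e^{Vu^\top\varepsilon}=\E\cosh\big(V|u^\top\varepsilon|\big)\le4\,\E\cosh\big(VR\|u\|_2\big)=4e^{\|u\|_2^2/2}.
\]
The derivation of \eqref{eq:chi}, applied to $V\varepsilon$, now gives $P(|V|\,\|\Pi\varepsilon\|_2>\sqrt m+x)\le4e^{-x^2/2}$. Put $\Delta=ab-\sqrt m\ge0$. Integrating first over $V$, we get
\[
\E\frac{D^2}{r+D}=2\,\E\big(|V|\,\|\Pi\varepsilon\|_2-r\big)_+
\le8\int_{t+\Delta}^\infty e^{-x^2/2}\,dx\le4e^{-2\Delta}e^{-t^2/2}.
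\]
Moreover,
\[
Y\le\frac{a(a+2)}{4r}\cdot\frac{D^2}{r+D}\le\frac a4\cdot\frac{D^2}{r+D}.
\]
The first inequality holds for $D\le2r/a$ because then $r+D\le r(a+2)/a$, and for larger $D$ because $D^2/(r+D)$ is increasing. The second uses $a+2\le\sqrt m+t\le r$. Finally, \eqref{eq:ab}, together with $1\le a\le\sqrt m$ and $\sqrt{2\log2}>7/6$, gives $\Delta\ge(a-1)/6$. Therefore
\[
\E Y\le ae^{-(a-1)/3}e^{-t^2/2}\le3e^{-2/3}e^{-t^2/2}\le2e^{-t^2/2},
\]
as claimed.

By Markov's inequality, $\sum_gY_g<1$ with probability at least $1-2/G^2$. On this event $a_gD_g=2r_g\sqrt{Y_g}$ for every $g$. We also have $N_g(u)\le a_g\|u\|_2$ and, since $s,s_G\ge1$, $2\sqrt n\,r_g\le\lambda\gamma_g\le\lambda\Psi$. So \eqref{eq:proj} yields
\[
2\varepsilon^\top Xh\le\lambda\|h\|_\ds+2\lambda\Psi\sum_g\sqrt{Y_g}\,\|h_{(g)}\|_2
\le\lambda\|h\|_\ds+2\lambda\Psi\|h\|_2.
\]
By optimality, $2X^\top(\varepsilon-Xh)$ is a subgradient of $\lambda\|\cdot\|_\ds$ at $\hat\beta$. With Lemma \ref{lem:sparse}, this gives
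\[
2\|Xh\|_2^2\le2\varepsilon^\top Xh+\lambda\big(\|\beta^*\|_\ds-\|\hat\beta\|_\ds\big)\le4\lambda\Psi\|h\|_2,
\]
and \eqref{eq:main} follows from \eqref{eq:re}.

For the last assertion, take $G=p=2$, $\tau=\sigma=1$, $\beta^*=0$ and $X=\sqrt n\,[e_1,e_2]$, where $e_1,e_2\in\R^n$ are orthonormal. Let $\varepsilon$ be uniform on the five points $0,\pm Le_1,\pm Le_2$, with $L^2=2\log10$. Given a unit vector $u$ and $\delta>0$, suppose that exactly $k\ge1$ of these points satisfy $u^\top\varepsilon\ge\delta$. Then $k\le2$ and $k\delta^2\le L^2$, so $k/5\le2\cdot10^{-1/k}\le2e^{-\delta^2/2}$. The tail hypothesis therefore holds. For $s=s_G=0$ and $\lambda=\lambda_0=2\sqrt{2n\log8}$, the bound \eqref{eq:main} says that $\hat\beta=0$. This requires $2\|X^\top\varepsilon\|_\infty\le\lambda_0$, an event of probability $1/5$, whereas $1-2/G^2=1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:design}]
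Let $\mu=\lambda_{\min}(\Sigma)$ and let $g$ be a largest group. Every $\Sigma_{ii}$ is at least $\mu$, so $\kappa_1\ge\sqrt\mu\,b_g/\gamma_g$. By Lemma \ref{lem:level},
\[
\kappa_1\kappa_2\ge\sqrt{\mu G}\,a_gb_g\ge\sqrt{\mu Gp_g}\ge\sqrt{\mu p}.
\]
Thus $\kappa>0$ implies $n>144p$.

Write $X=W\Sigma^{1/2}$ with $W$ standard Gaussian, and let $M=W^\top W/n-I_p$. We use two textbook facts. First, there is a fixed set of at most $9^p$ unit vectors $v$ such that $\|M\|_{\mathrm{op}}\le2\max_v|v^\top Mv|$ for every symmetric $M$ \cite[Lemmas 5.2 and 5.4]{ver}. Second, $P(|\chi_n^2/n-1|\ge x)\le2e^{-nx^2/8}$ for $0<x<1$ \cite[Example 2.11]{wain}. With $x=15/32$ they give
\[
P\big(\|M\|_{\mathrm{op}}>15/16\big)\le2\exp\Big(\frac{n\log9}{144}-\frac{225\,n}{8192}\Big)\le2e^{-n/100}.
\]
Outside this event, $\|Xv\|_2\ge\frac{\sqrt n}{4}\|\Sigma^{1/2}v\|_2\ge\kappa\|v\|_2$ for all $v$.
\end{proof}

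\end{document}
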